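# DENSITY BASED REPRESENTATIVE POINTS VERSUS RANDOM SAMPLING: A SHARP WASSERSTEIN COMPARISON

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chaudhuri, Chaudhuri and Murthy reduce a data set by repeatedly selecting the densest remaining point and deleting it together with its $k-1$ nearest remaining neighbours. We ask how much worse this can be than selecting a random subset of the same size. For $n=mk$ data in an arbitrary metric space, with $m,k\ge2$, we determine the worst-case ratio of the two $p$-Wasserstein errors up to constants depending only on $p$. If density is ranked by the $k$-nearest neighbour radius, the ratio is bounded for $1\le p<2$, is of order $\sqrt{\log m}$ for $p=2$, and is of order $m^{(p-2)/(4p-4)}$ for $2<p<\infty$. Any other selection rule adds at most a term of order $k^{1/p}$. The original rule, whose window comes from the minimal spanning tree, does incur this term. The matching lower bounds hold for large $m$ and use Euclidean data of growing dimension.

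Representative point; Data reduction; Nearest neighbour density; Wasserstein distance; Random sampling; Greedy matching

## 1. INTRODUCTION

This paper concerns the choice of a small, equally weighted subset that reproduces the distribution of a data set. The representative point detection (RPD) algorithm of Chaudhuri, Chaudhuri and Murthy[1,2] makes this choice greedily. It ranks the data by estimated density, selects the top point, deletes that point with its $k-1$ nearest remaining neighbours, and repeats. Mitra, Murthy and Pal[3] later ranked points by their nearest neighbour radius, with a different deletion rule. The Twinning algorithm of Vakayil and Joseph[4] has the same deletion rule as RPD and a different selection rule.

The obvious competitor of all these methods is a random subset. It is not clear that RPD can keep up with it. Early deletions leave stranded points, which may later be selected and delete data far away from them. We therefore ask: *on a given data set, how much less faithful than a random subset can the representative points be?*

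Equal-weight approximation in Wasserstein distance has been studied by Chevallier,[5] whose construction also removes one piece of mass at a time, and by Quattrocchi[6] and Seeger.[7] They obtain rates in $\mathbb R^q$ in terms of dimension and moments. Seeger notes that performance for a given measure and a given size is a separate question. Chanda *et al.*[8] prove a $(1-1/e)$ guarantee for a constant minus the transport cost, which does not bound the cost itself multiplicatively.

Greedy methods have also been compared with optimal ones. For $k=2$ a suitable selection rule gives the greedy matching, whose weight can exceed the optimum by a power of $n$.[9] Ottolini and Steinerberger[10] bound greedy bipartite matching for concave costs. Positive results often start, as ours do, from the fact that long greedy edges begin at well separated points.[11,12] These points are then counted using an optimal tour or a dimension assumption.

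Here we count them using the error of random sampling. This needs a lower bound on that error which adds the contributions of all scales. The general lower bounds of Dudley[13] and of Weed and Bach[14] use one scale at a time, while the multiscale argument of Ajtai, Komlós and Tusnády[15] uses the geometry of the plane. Lemmas 4 and 5 give multiscale bounds in every metric space. To our knowledge, no comparison of RPD or Twinning with random sampling that holds on every data set has been proved before.

Section 2 describes the procedure. Section 3 proves the upper bounds and Section 4 shows that they are sharp. Section 5 gives applications.

## 2. THE SELECTION PROCEDURE AND ITS ERROR

Let $D$ consist of $n=mk$ data in a space with metric $d$, where $m,k\ge2$. Coincident data are allowed and are counted separately.

*Algorithm RPD.* For $i=1,\ldots,m$, do the following.

*Step 1.* Select a remaining datum $z_i$.

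*Step 2.* Form the group $G_i$ consisting of $z_i$ and its $k-1$ nearest remaining neighbours.

*Step 3.* Delete $G_i$.

The output is $Z=\{z_1,\ldots,z_m\}$. Ties are broken arbitrarily. Two rules for Step 1 are of special interest. Each selects the first remaining datum of a list computed once from $D$.

- The *window order* is the original rule[1] for data in $\mathbb R^q$, $q\ge2$. It lists the data by decreasing number of data within distance $h_n=(l_n/n)^{1/q}$, where $l_n$ is the length of the minimal spanning tree.
- The *neighbour order* lists the data by increasing $\rho(y)$, where $\rho(y)$ is the least radius of a closed ball about $y$ containing at least $k$ data, $y$ included. In $\mathbb R^q$ this is the ranking by the nearest neighbour density estimate.

Fix $1\le p<\infty$. The error of an $m$-element subset $Y\subset D$ is

$$W_p(Y)=\min_T\Big(\frac1n\sum_{y\in D}d(y,Ty)^p\Big)^{1/p},\tag{1}$$

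where $T:D\to Y$ ranges over the maps that send exactly $k$ data to each point of $Y$. By integrality of the transportation problem, this equals the usual Wasserstein distance $\mathcal W_p$ between the uniform distributions on $D$ and on $Y$.

From now on $Y$ is a uniformly random $m$-element subset of $D$. The error of random sampling is

$$R_p=\big(E\,W_p(Y)^p\big)^{1/p}.$$

We also write

$$\Delta_p=\Big(\frac1n\sum_{i=1}^m\sum_{y\in G_i}d(y,z_i)^p\Big)^{1/p},\qquad \rho_p(A)=\Big(\frac1{|A|}\sum_{y\in A}\rho(y)^p\Big)^{1/p}.$$

Thus $\Delta_p\ge W_p(Z)$ is the error of the assignment made by RPD itself. The answer to our question is expressed through

$$\kappa_p(m)=\begin{cases}1,&1\le p<2,\\ \sqrt{\log m},&p=2,\\ m^{(p-2)/(4p-4)},&p>2.\end{cases}$$

The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line.

## 3. THEORETICAL STUDY

The lemmas are stated first and proved in the Appendix. The theorems are then deduced from them.

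Give every datum mass $1/k$, and call this measure $M$. Each group has mass one, and $M(D)=m$. Norms and inner products refer to $M$. For each $Y$ fix an optimal map $T$ in (1), and put

$$g(y)=E\,d(y,Ty),\qquad Q(y,x)=\frac1k\Pr(Ty=x),\qquad Q(A,A')=\sum_{y\in A,\,x\in A'}Q(y,x).$$

Then $\sum_xQ(y,x)=M(\{y\})$, and Jensen's inequality gives

$$\|g\|_p^p\le\sum_{y,x}Q(y,x)\,d(y,x)^p=mR_p^p.\tag{2}$$

Let $\phi(v)=\min(v,\sqrt v)$ and $V_z(s)=M\{y:d(z,y)\le s\}$.

### 3.1. *Analysis for $1\le p\le2$*

The first two lemmas show that random sampling must move mass out of every set. The second is a metric version of the one-dimensional estimates involving $\int\sqrt{F(1-F)}$.[16]

**Lemma 1.** (i) $g\ge\rho/4$. Hence $\rho_p(D)\le4R_p$ for every $p\ge1$.

(ii) For every $A\subset D$,
$$Q(A,A^c)\ge\tfrac1{32}\,\phi\big(\min\{M(A),M(A^c)\}\big).$$

**Lemma 2.** Let $z\in D$, and suppose that $1\le V_z\le m/2$ on $[a,b)$. For every non-negative, non-increasing function $\psi$ on $[0,\infty)$,

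$$\int_a^b\psi(s)\sqrt{V_z(s)}\,ds\le32\int_{d(z,y)<b}\psi(d(z,y))\min\{g(y),b-a\}\,dM(y).$$

A *scale* is a number $t=2^j$ with $j\in\mathbb Z$. All sums over $t$ run over scales.

A *$t$-cell* is a set $B=\{y\in D:d(z,y)<2t\}$ with centre $z\in D$, such that $\rho(z)\le t$ and $M(B)\le m/2$. A $t$-cell has mass at least one, and Lemma 2 applies to its centre on $[t,2t)$.

A group $G_i$ is *$t$-stretched* if $\rho(z_i)\le t$ and some $y\in G_i$ satisfies $\rho(y)\le t$ and $d(y,z_i)>4t$. Let $K(t)$ be the number of $t$-stretched groups.

**Lemma 3.** For every selection rule, the representatives of the $t$-stretched groups are more than $4t$ apart, and there exist at least $K(t)/2$ pairwise disjoint $t$-cells. Moreover, for all $p\ge1$ and $y\in G_i$,

$$d(y,z_i)^p\le8^p\Big(\rho(y)^p+\rho(z_i)^p+\sum_{t:\ G_i\text{ is }t\text{-stretched}}t^p\Big).\tag{3}$$

In Lemmas 4–6, $N_t$ is the size of an arbitrary family of pairwise disjoint $t$-cells. Cells of different scales may overlap in any way.

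**Lemma 4.** If $1\le p<2$, then $\sum_tN_tt^p\le C\|g\|_p^p$.

**Lemma 5.** $\sum_tN_tt^2\le C\log m\;\|g\|_2^2$.

**Theorem 1.** Let $1\le p\le2$. For every data set as in Section 2 and every selection rule,

$$W_p(Z)\le\Delta_p\le C\big(\kappa_p(m)R_p+\rho_p(Z)\big).$$

*Proof.* Averaging (3) over the data gives

$$\Delta_p^p\le8^p\Big(\rho_p(D)^p+\rho_p(Z)^p+\frac1m\sum_tK(t)t^p\Big).$$

By Lemma 1, $\rho_p(D)\le4R_p$. By Lemma 3 we can choose families of cells with $K(t)\le2N_t$. Lemmas 4 and 5, together with (2), then bound the last term by $C\kappa_p(m)^pR_p^p$. □

### 3.2. *Generalization to higher exponents ($p>2$)*

For $p>2$ we do not keep the assignment made by RPD. The mass of the most stretched groups is moved in many small steps, along the routes used by random sampling. Lemma 7 bounds the cost of this. It is a discrete counterpart of Peyre's comparison of the Wasserstein distance with a negative Sobolev norm.[17]

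**Lemma 6.** If $p>2$, then $N_tt^2\le Cm^{1-2/p}\|g\|_p^2$ for every scale $t$.

**Lemma 7.** Let $M_0$ be a non-negative measure on $D$ of total mass $m$, and let $L\ge1$. If $M(A)-M_0(A)\le L\,Q(A,A^c)$ for all $A\subset D$, then
$$\mathcal W_p(M/m,M_0/m)\le pLR_p.$$

**Theorem 2.** Let $2<p<\infty$. For every data set as in Section 2 and every selection rule,

$$W_p(Z)\le C\big(\kappa_p(m)R_p+\rho_p(Z)\big).$$

*Proof.* Lemmas 3 and 6 and inequality (2) give

$$K(t)\le CmR_p^2/t^2.\tag{4}$$

If $R_p=0$, the claim follows from (3), (4) and Lemma 1. Otherwise put $\tau=m^{p/(4p-4)}$, so that

$$\sqrt m/\tau=\tau^{1-2/p}=\kappa_p(m).$$

Call a group *long* if it is $t$-stretched for some $t>\tau R_p$. For a long group $G_i$, let $U_i$ be a set of $k$ data within distance $\rho(z_i)$ of $z_i$. For any other group let $U_i=G_i$. Define

$$M_0(A)=\sum_{i=1}^mM(U_i\cap A).$$

We first transport $M$ to $M_0$. Fix $t>\tau R_p$. The $t$-stretched groups are disjoint, and by Lemma 3 so are their sets $U_i$. Therefore

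$$M(A)-M_0(A)\le\sum_{i\text{ long}}M(G_i\cap A)\le\sum_{t>\tau R_p}\min\{K(t),M(A)\},$$

$$M(A)-M_0(A)=M_0(A^c)-M(A^c)\le\sum_{i\text{ long}}M(U_i\cap A^c)\le\sum_{t>\tau R_p}\min\{K(t),M(A^c)\}.$$

For every integer $K\ge0$ and every $v\ge0$ we have $\min(K,v)\le\sqrt K\,\phi(v)$. By Lemma 1(ii) and (4), Lemma 7 therefore applies with

$$L=1+32\sum_{t>\tau R_p}\sqrt{K(t)}\le1+C\sqrt m/\tau.$$

Thus $\mathcal W_p(M/m,M_0/m)\le C\kappa_p(m)R_p$.

Next we transport $M_0/m$ to the uniform distribution on $Z$ by sending each $U_i$ to $z_i$. For a long group the distance travelled is at most $\rho(z_i)$. For the other groups we use (3). The mean $p$th power of the distance travelled is at most

$$8^p\Big(\rho_p(D)^p+\rho_p(Z)^p+\frac1m\sum_{t\le\tau R_p}K(t)t^p\Big)\le C\big(\rho_p(Z)^p+\tau^{p-2}R_p^p\big),$$

by Lemma 1(i) and (4). The triangle inequality for $\mathcal W_p$ completes the proof. □

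The selection rule enters these bounds only through $\rho_p(Z)$. This explains the benefit of selecting dense points first.

**Corollary 1.** Let $1\le p<\infty$. The neighbour order satisfies

$$W_p(Z)\le C\kappa_p(m)R_p.$$

Every selection rule, including the window order, satisfies

$$W_p(Z)\le C\big(\kappa_p(m)+k^{1/p}\big)R_p.$$

For $p\le2$, both bounds also hold for $\Delta_p$.

*Proof.* In the neighbour order, $\rho(z_i)\le\rho(y)$ for all $y\in G_i$, so $\rho_p(Z)\le\rho_p(D)$. For any rule, $Z\subset D$ gives $\rho_p(Z)\le k^{1/p}\rho_p(D)$. Now apply Lemma 1(i) and Theorems 1 and 2. □

## 4. EXTREMAL DATA SETS

The main example is a star. RPD strands the tips of all its arms but one, and these tips then delete the whole of the remaining arm. To estimate $R_p$ we use the following lemma, which adapts one-dimensional calculations of Bobkov and Ledoux[16] to sampling without replacement.

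**Lemma 8.** Let $p\ge2$. Let $\xi:D\to\mathbb R$ take only the values $w_1>\cdots>w_\ell>w_{\ell+1}=0$, each positive value on a set of mass between $1/3$ and $1$. Put $\gamma_j=w_j-w_{j+1}$, and let

$$\Gamma=m\,E\,\mathcal W_p(\text{law of }\xi\text{ on }D,\ \text{law of }\xi\text{ on }Y)^p.$$

Then $\Gamma\le C(\max_j\gamma_j)^p\,\ell^{1+p/2}$. If $p=2$ and $\gamma_j=1/j$, then $\Gamma\le C\log(2\ell)$.

**Theorem 3.** For each $1\le p<\infty$ there is $m_0$ such that the following hold for all $m\ge m_0$ and all $k\ge2$.

(i) On some Euclidean data set of size $mk$ with $R_p>0$, every run in the neighbour order has $W_p(Z)\ge c\,\kappa_p(m)R_p$.

(ii) On some Euclidean data set of size $mk$ with $R_p>0$, the window order with suitably broken ties has $W_p(Z)\ge c\,(\kappa_p(m)+k^{1/p})R_p$.

*Proof.* (i) For $p<2$, take the vertices of a regular simplex. All $m$-element subsets then have the same positive error. Now let $p\ge2$.

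*Construction.* Given $N$, put $\ell=2\lfloor m/N\rfloor-1$. Choose odd numbers $\ell_a\in\{\ell,\ell+2\}$ with $\sum_{a=1}^N(\ell_a+1)/2=m$. The parameters are as follows.

| | $N$ | $\gamma_j$ | $\beta$ |
|---|---|---|---|
| $p=2$ | $\lfloor\frac14\log m\rfloor$ | $1/j$ | $2$ |
| $p>2$ | $\lfloor m^{(p-2)/(2p-2)}\rfloor$ | $1+1/(3j)$ | $\ell/N$ |

Let $e_0,\ldots,e_N$ be orthonormal. For $1\le a\le N$ and $1\le j\le\ell_a$, site $j$ of arm $a$ is the point $(\gamma_j+\cdots+\gamma_{\ell_a})e_a$. It carries $\lfloor k/2\rfloor$ data if $j$ is odd and $\lceil k/2\rceil$ data if $j$ is even. Site 1 is the tip. Arm 0 has the sites $j\beta e_0$, $1\le j\le N$, each carrying $\lceil k/2\rceil$ data. There are $mk$ data in all.

For large $m$ we have:

(a) $\gamma_1<\beta$ and $N\beta<\gamma_1+\cdots+\gamma_\ell$;

(b) for $a\ge1$ and $j\ge2$, site $j$ of arm $a$ is farther than $\gamma_{j-1}$ from every site of another arm.

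Property (a) follows from the table. For $p>2$, property (b) holds because different arms are more than $\sqrt2>4/3$ apart. For $p=2$ and $2\le j<\ell_a$, the norm of the site already exceeds $1/(j-1)$. For $p=2$ and $j=\ell_a$, the distance is at least $\sqrt2/(\ell+2)>1/(\ell-1)$.

*The run of RPD.* The gaps $\gamma_j$ decrease strictly. So on an arm $a\ge1$ we have $\rho=\gamma_j$ at site $j<\ell_a$, and $\rho=\gamma_{\ell_a-1}$ at site $\ell_a$. On arm 0 we have $\rho\ge\beta>\gamma_1$.

By (b), RPD first forms on each arm $a\ge1$ the groups made of the sites $(\ell_a,\ell_a-1),\ldots,(3,2)$. It then selects a datum from each tip. By (a), a tip is closer to every site of arm 0 than to any other tip. Each tip therefore deletes one site of arm 0, and no representative lies on arm 0. It follows that

$$mW_p(Z)^p\ge\frac12\sum_{j=1}^N(j\beta)^p\ge c\beta^pN^{p+1}.\tag{5}$$

*The random subset.* Replace each point of $Y$ by $k$ copies. On each arm, match data with copies from the outer end inwards until one kind is exhausted. Match the leftovers arbitrarily, and for these pairs use $|x-y|^p\le2^{p-1}(|x|^p+|y|^p)$.

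The optimal, monotone coupling of the $a$th coordinates makes the same matches on arm $a$ and pairs the leftovers of that arm with zero. Hence $mR_p^p\le2^{p-1}\sum_{a=0}^N\Gamma_a$, where $\Gamma_a$ is the quantity of Lemma 8 for the $a$th coordinate.

For $p=2$, Lemma 8 gives
$$mR_2^2\le C(N\log m+N^2)\le CN^2.$$
For $p>2$ we have $\ell^{p/2-1}\ge cN^{p/2}$ and $\ell=\beta N$, so Lemma 8 gives
$$mR_p^p\le C\big(N\ell^{1+p/2}+\beta^pN^{1+p/2}\big)\le C\beta^pN^{1+p/2}.$$
In both cases (5) yields $W_p(Z)\ge c\sqrt N\,R_p\ge c\,\kappa_p(m)R_p$.

(ii) It suffices to obtain the two terms on separate data sets.

Take an example from (i) and separate its coincident data slightly. Selecting the same $z_1,\ldots,z_m$ can still produce the same groups, and the errors change arbitrarily little. Now dilate by $\lambda$. Distances are multiplied by $\lambda$, but $h_n$ only by $\lambda^{1/q}$. For large $\lambda$ all window counts equal one, so the list may begin with $z_1,\ldots,z_m$. This gives the term $\kappa_p(m)$, and it settles the case $k=2$.

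For $k\ge3$, take the planar data $(0,j\lambda^{2/3})$, $1\le j\le n-2$, with the two outliers $(\lambda,0)$ and $(\lambda,1)$. As $\lambda\to\infty$ with $n$ fixed, $h_n$ is of order $\lambda^{1/2}$. The outliers then have count two and all other data have count one. So the first group contains both outliers, and $Z$ contains exactly one.

A subset containing $r$ outliers has $\lambda^{-p}W_p^p\to|kr-2|/n$. For $Z$ this limit is $(k-2)/n$. For $Y$ its mean is at most $4/n$, because $E(kr)=2$. This gives the term $k^{1/p}$, however ties are broken. □

## 5. SOME APPLICATIONS

### 5.1. *Estimation from representative points*

Let the data be independent with law $P$ on a Polish metric space, where $P$ has a finite $p$th moment. Let $P_j$ be the empirical measure of $j$ observations, and put $e_p(j)=(E\,\mathcal W_p(P,P_j)^p)^{1/p}$.

Convexity of $\mathcal W_p^p$ gives $e_p(mk)\le e_p(m)$. The subset $Y$ is itself an independent sample of size $m$, so $(ER_p^p)^{1/p}\le2e_p(m)$. For the neighbour order, Corollary 1 shows that the uniform distribution $\nu_Z$ on $Z$ satisfies

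$$\big(E\,\mathcal W_p(P,\nu_Z)^p\big)^{1/p}\le C\kappa_p(m)\,e_p(m).$$

For $p<2$, every upper bound on $e_p(m)$, such as those of Weed and Bach[14] or Fournier and Guillin,[18] thus holds for the representative points up to a constant, uniformly in $k$.

### 5.2. *Data splitting and greedy matching*

When $k$ divides $n$, Twinning[4] with splitting ratio $1/k$ is RPD with a particular selection rule. For $p<2$, the $p$-Wasserstein error of its test set is therefore at most $Ck^{1/p}R_p$, in every dimension.

For $k=2$ the groups form a perfect matching of weight $n\Delta_1$. Selecting an end of the closest remaining pair gives the classical greedy matching. Also, $nW_1(Y)$ is at most the weight of any perfect matching between $Y$ and $D\setminus Y$. By Corollary 1, *in every metric space the greedy matching of an even number of points weighs at most an absolute constant times the expected optimal matching between two random halves.* Its ratio to the unrestricted optimum, in contrast, can be of order $n^{\log_2(3/2)}$.[9]

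## 6. DISCUSSIONS

The threshold $p=2$ comes from the square root in Lemma 2. Random sampling moves a mass of order at least $\sqrt V$ out of a ball of mass $V$. The weight $V^{-1/2}$ that compensates for this lies in the dual of $L^p[1,\infty)$ exactly when $p<2$.

The comparison is one-sided, since RPD can be far better than random sampling. If $m$ is even and the data are split equally between two locations, then $W_p(Z)=0<R_p$.

We have assumed that $k$ divides $n$, and we have not optimized the constants. The stars in Theorem 3 have dimension $N+1$, which grows with $m$. We have not determined the worst ratio for $p\ge2$ in a fixed dimension.

## 7. SUMMARY

For $n=mk$ data in any metric space, RPD in the neighbour order has $p$-Wasserstein error at most $C\kappa_p(m)$ times that of a random subset, and this order is sharp. The ratio is thus bounded over all data sets exactly when $p<2$. For the original window order with arbitrary tie-breaking, the sharp order is $\kappa_p(m)+k^{1/p}$.

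## REFERENCES

1. D. Chaudhuri, B. B. Chaudhuri and C. A. Murthy, A data driven procedure for density estimation with some applications, *Pattern Recognition* **29**, 1719–1736 (1996).
2. D. Chaudhuri, C. A. Murthy and B. B. Chaudhuri, Finding a subset of representative points in a data set, *IEEE Trans. Syst. Man Cybernet.* **24**, 1416–1424 (1994).
3. P. Mitra, C. A. Murthy and S. K. Pal, Density-based multiscale data condensation, *IEEE Trans. Pattern Anal. Mach. Intell.* **24**, 734–747 (2002).
4. A. Vakayil and V. R. Joseph, Data twinning, arXiv:2110.02927 (2021).
5. J. Chevallier, Uniform decomposition of probability measures: quantization, clustering and rate of convergence, *J. Appl. Probab.* **55**, 1037–1045 (2018).
6. F. Quattrocchi, Asymptotics for optimal empirical quantization of measures, arXiv:2408.12924 (2024).
7. B. Seeger, Error estimates for deterministic empirical approximations of probability measures, arXiv:2510.03451 (2025).
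8. P. Chanda, P. Agrawal, K. S. Gurumoorthy, G. Ramakrishnan, B. Mishra and P. Jawanpuria, UniPROT: uniform prototype selection via partial optimal transport with submodular guarantees, arXiv:2604.10952 (2026).
9. E. M. Reingold and R. E. Tarjan, On a greedy heuristic for complete matching, *SIAM J. Comput.* **10**, 676–681 (1981).
10. A. Ottolini and S. Steinerberger, Greedy matching in optimal transport with concave cost, arXiv:2307.03140 (2023).
11. D. J. Rosenkrantz, R. E. Stearns and P. M. Lewis, An analysis of several heuristics for the traveling salesman problem, *SIAM J. Comput.* **6**, 563–581 (1977).
12. A. Frieze and W. Pegden, The bright side of simple heuristics for the TSP, arXiv:2310.03222 (2023).
13. R. M. Dudley, The speed of mean Glivenko–Cantelli convergence, *Ann. Math. Statist.* **40**, 40–50 (1969).
14. J. Weed and F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, *Bernoulli* **25**, 2620–2648 (2019).
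15. M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* **4**, 259–264 (1984).
16. S. Bobkov and M. Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances, *Mem. Am. Math. Soc.* **261**, no. 1259 (2019).
17. R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, *ESAIM Control Optim. Calc. Var.* **24**, 1489–1501 (2018).
18. N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, *Probab. Theory Relat. Fields* **162**, 707–738 (2015).
19. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Am. Statist. Assoc.* **58**, 13–30 (1963).
20. D. Gale, A theorem on flows in networks, *Pacific J. Math.* **7**, 1073–1082 (1957).

## APPENDIX

Two facts are used repeatedly. The first is Hoeffding's comparison (Theorem 4 of reference 19): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

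The second is that for $z\in D$, $A\subset D$ and non-increasing $\theta\ge0$,

$$\int_A\theta\big(V_z(d(z,y))\big)\,dM(y)\le\int_0^{M(A)}\theta(v)\,dv.\tag{A1}$$

Indeed, the $j$th closest point $y$ of $A$ to $z$ has $V_z(d(z,y))\ge j/k$.

### Proof of Lemma 1

(i) At most $k-1$ data lie at distance less than $\rho(y)$ from $y$. The probability that $Y$ avoids all of them is at least

$$\prod_{i=0}^{m-1}\Big(1-\frac{k-1}{n-i}\Big)\ge\Big(1-\frac1m\Big)^m\ge\frac14.$$

Thus $g\ge\rho/4$, and (2) gives the second assertion.

(ii) Put $X=|Y\cap A|-M(A)$, which has mean zero. Exactly $k|Y\cap A|$ data are sent into $A$, so

$$Q(A,A^c)\ge E(-X)_+=\tfrac12E|X|.$$

Replacing $A$ by $A^c$ changes only the sign of $X$. In estimating $E|X|$ we may therefore assume $0<v=M(A)\le m/2$. The hypergeometric variance is

$$EX^2=v\Big(1-\frac vm\Big)\frac{n-m}{n-1}\ge\frac v4.$$

Hoeffding's comparison gives $EX^4\le v+3v^2$. By Hölder's inequality,

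$$E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}\ge\phi(v)/16.\qquad\square$$

### Proof of Lemma 2

Apply Lemma 1(ii) to the closed ball of radius $s$ about $z$, multiply by $\psi(s)$ and integrate. The left side of the lemma is then at most

$$32\int E\Big[\int_a^b\psi(s)\,\mathbf 1\{d(z,y)\le s<d(z,Ty)\}\,ds\Big]dM(y).$$

The inner integral vanishes if $d(z,y)\ge b$. Otherwise it is at most $\psi(d(z,y))\min\{d(y,Ty),b-a\}$. Jensen's inequality completes the proof. □

### Proof of Lemma 3

Let $G_i$ and $G_j$ be $t$-stretched, with $i<j$. The datum $z_j$ was still available when $G_i$ was formed, and it was not taken. So $d(z_i,z_j)\ge\max_{y\in G_i}d(z_i,y)>4t$.

The open balls of radius $2t$ about these representatives are disjoint, and at most one of them has mass above $m/2$. If $K(t)\ge2$, this gives $K(t)-1\ge K(t)/2$ cells. If $K(t)=1$, apply the same argument to the two points $z_i$ and $y$ in the definition of a stretched group.

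Inequality (3) is clear if $d(y,z_i)\le8\max\{\rho(y),\rho(z_i)\}$. Otherwise choose the scale with $4t<d(y,z_i)\le8t$. Both radii are then below $t$, so $G_i$ is $t$-stretched and (3) follows. □

### Proof of Lemma 4

Consider a $t$-cell $B$ with centre $z$. The half-open intervals

$$\{s\in[t,2t):2^j\le V_z(s)<2^{j+1}\},\qquad j\ge0,$$

partition $[t,2t)$. For some $j$, which we call the type of $B$, the corresponding interval $[a,b)$ has length at least $t/(2(j+1)^2)$.

Put $L_j=256(j+1)^22^{j/2}$ and $A=\{y:d(z,y)<b\}$. Then $A\subset B$ and $M(A)\le2^{j+1}$. Lemma 2 with $\psi=1$ gives

$$\int_A\min(g,t)\,dM\ge2^{j+2}t/L_j.$$

The points where $g<t/L_j$ contribute at most half of the right side. Hence

$$t^p\le2^{-j-1}L_j\int_Bt^{p-1}\min(g,t)\,\mathbf 1\{t\le L_jg\}\,dM.$$

Each datum lies in at most one cell of each scale. Treating the scales $t\le g$ and $g<t\le L_jg$ separately, we get

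$$\sum_{t\le L_jg}t^{p-1}\min(g,t)\le\big(2+(1+\log_2L_j)L_j^{p-1}\big)g^p\le C(j+1)L_j^{p-1}g^p.$$

The sum of $t^p$ over all cells of type $j$, of all scales, is therefore at most

$$C(j+1)2^{-j}L_j^p\|g\|_p^p\le C(j+1)^52^{-j(1-p/2)}\|g\|_p^p.$$

This is summable in $j$ because $p<2$. □

### Proof of Lemma 5

Put $\Lambda=\log m$. We may assume that some family is non-empty. There are no cells at very large scales, so there is a largest scale $t_*$ with $N_{t_*}>0$. Since $N_t\le m$, the scales below $t_*/\sqrt m$ contribute at most $\frac43t_*^2$ to the sum, and we may discard them.

From now on we use only the remaining scales with $N_t>0$. There are at most $C\Lambda$ of them. Put $S_t=N_tt^2$ and $S=\sum_tS_t$.

*Step 1: a weight for each cell.* For a $t$-cell $B$ with centre $z$, define

$$\eta(s)=\begin{cases}\frac12\log\max\{V_z(s),1\},&0\le s<2t,\\ \Lambda/2,&s\ge2t,\end{cases}\qquad \eta^*(s)=\max_{s'\ge s}\Big(\eta(s')-\frac\Lambda t(s'-s)\Big).$$

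The function $\eta$ is a non-decreasing, right-continuous step function. Its majorant $\eta^*$ is non-decreasing and $(\Lambda/t)$-Lipschitz, with values in $[0,\Lambda/2]$.

We use Riesz's rising sun argument. If $\eta^*(s)>\eta(s)$, the maximum is attained at some $s'>s$, so $\eta^*$ has right derivative $\Lambda/t$ at $s$. The total increase of $\eta^*$ is at most $\Lambda/2$. Hence the set $\{\eta^*>\eta\}$ has length at most $t/2$.

Let $\psi_B(y)=\exp(-\eta^*(d(z,y)))$. Lemma 2 on $[t,2t)$, with $\psi=e^{-\eta^*}$, gives

$$t\le64\int_Bg\psi_B\,dM.\tag{A2}$$

We have $\psi_B\ge m^{-1/2}$ everywhere, with equality outside $B$. By (A1),

$$\int_B\psi_B^2\,dM\le1+\Lambda,\qquad\int_A\psi_B\,dM\le2\sqrt{M(A)}\quad\text{for }A\subset B.\tag{A3}$$

*Step 2: a weight for each scale.* Let $F_t=t\max_B\psi_B$, where $B$ runs over the cells of scale $t$. Then $F_t=t\psi_B$ on each such cell $B$, and $\log F_t$ is $(\Lambda/t)$-Lipschitz on $D$. Let $f_t$ equal $F_t$ on these cells and zero elsewhere. Put $F=\sum_tF_t$ and $f=\sum_tf_t$. By (A2) and (A3),

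$$S\le64\langle g,f\rangle,\qquad\|F_t\|_2^2\le C\Lambda S_t,\qquad\|F-f\|_2\le\sum_tt\le2\sqrt S.\tag{A4}$$

We claim that if $H>0$ and $\log H$ is $\lambda$-Lipschitz, then

$$\langle H,f_t\rangle\le2e\sqrt{1+4\lambda t}\,\|H\|_2\sqrt{S_t}.\tag{A5}$$

A $t$-cell has diameter at most $4t$. It can therefore be split into at most $1+4\lambda t$ sets, on each of which $H$ varies by a factor of at most $e$. On such a set $A$, (A3) gives $\int_AH\psi_B\,dM\le2e\|H\mathbf 1_A\|_2$. There are at most $(1+4\lambda t)N_t$ of these sets in all, and they are disjoint. The Cauchy–Schwarz inequality gives (A5).

*Step 3: interaction between scales.* With $u$ also running over the retained scales,

$$\|f\|_2^2\le2\sum_t\sum_{u\ge t}\langle F_u,f_t\rangle.$$

For $t\le u\le\Lambda t$, inequalities (A4) and (A5) give

$$\langle F_u,f_t\rangle\le C\Lambda\sqrt{t/u}\,\sqrt{S_uS_t}.$$

Since $2\sqrt{S_uS_t}\le S_u+S_t$ and the scales are dyadic, these terms sum to at most $C\Lambda S$.

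For fixed $t$, let $H_t$ be the sum of the remaining functions $F_u$, namely those with $u\ge t$ and $u>\Lambda t$. Then $H_t\le F$. If the sum is non-empty, $\log H_t$ is $(1/t)$-Lipschitz, because this is true of every summand. By (A5) and the bound on the number of scales,

$$\sum_t\langle H_t,f_t\rangle\le C\|F\|_2\sum_t\sqrt{S_t}\le C\|F\|_2\sqrt{\Lambda S}.$$

Combining these estimates with (A4) gives

$$\|f\|_2^2\le C\Lambda S+C\big(\|f\|_2+2\sqrt S\big)\sqrt{\Lambda S}.$$

Hence $\|f\|_2^2\le C\Lambda S$. Finally, $S\le64\|g\|_2\|f\|_2$ yields $S\le C\Lambda\|g\|_2^2$. □

### Proof of Lemma 6

For a $t$-cell $B$ with centre $z$, apply Lemma 2 on $[t,2t)$ with $\psi=\max(V_z,1)^{-1/2}$. Let $p'=p/(p-1)<2$. Hölder's inequality and (A1) give

$$t\le32\|g\mathbf 1_B\|_p\Big(\int_0^{M(B)}v^{-p'/2}\,dv\Big)^{1/p'}\le C\|g\mathbf 1_B\|_p\,M(B)^{1/2-1/p}.$$

Square this, sum over the disjoint cells, and apply Hölder's inequality again:

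$$N_tt^2\le C\sum_B\|g\mathbf 1_B\|_p^2\,M(B)^{1-2/p}\le C\|g\|_p^2\,m^{1-2/p}.\qquad\square$$

### Proof of Lemma 7

Gale's theorem[20] concerns a finite directed network with capacities and with prescribed net outflows that sum to zero. It states that a feasible flow exists if and only if, for every vertex set, the prescribed outflow is at most the capacity leaving the set. So there is a flow $0\le J\le LQ$ with net outflow $M-M_0$.

Put $\theta=1-1/L$ and $M^{(j)}=\theta^jM+(1-\theta^j)M_0$, with $M^{(0)}=M$. The flow $\theta^jJ/L$ removes from $y$ a mass of at most

$$\theta^j\sum_xQ(y,x)=\theta^jM(\{y\})\le M^{(j)}(\{y\}).$$

Its net outflow is $M^{(j)}-M^{(j+1)}$. Leaving all other mass in place therefore gives a coupling of $M^{(j)}$ and $M^{(j+1)}$. By (2),

$$\mathcal W_p(M^{(j)}/m,M^{(j+1)}/m)\le\theta^{j/p}R_p.$$

Sum over $j\ge0$, using $M^{(j)}\to M_0$ and $\theta^{1/p}\le1-1/(pL)$. □

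### Proof of Lemma 8

Let $v_j=M\{\xi\ge w_j\}\le j$ and $X_j=|Y\cap\{\xi\ge w_j\}|-v_j$. Use the monotone coupling, scaled to total mass $m$. For $i\le j$, the pairs with one value at least $w_i$ and the other at most $w_{j+1}$ have mass

$$(v_i-v_j-X_j)_++(v_i+X_i-v_j)_+\le\Big(|X_j|-\frac{j-i}3\Big)_++\Big(|X_i|-\frac{j-i}3\Big)_+.$$

Take $r=p+2$. By Rosenthal's inequality, a binomial variable of mean $v$ has $r$th absolute central moment at most $C(v+v^{r/2})$. Hoeffding's comparison then bounds both $E|X_i|^r$ and $E|X_j|^r$ by $Cj^{r/2}$. Since $(|X|-x)_+\le\min\{|X|,|X|^r/x^{r-1}\}$, the expected mass above is at most $Cb_{ij}$, where

$$b_{ij}=\sqrt j\,\Big(1+\frac{j-i}{\sqrt j}\Big)^{-p-1}.$$

For $x>y$ we have $(x-y)^p=p(p-1)\iint_{y<s<u<x}(u-s)^{p-2}\,ds\,du$. Therefore

$$\Gamma\le C\sum_{1\le i\le j\le\ell}\gamma_i\gamma_j(w_i-w_{j+1})^{p-2}\,b_{ij}.$$

For the first assertion, use $w_i-w_{j+1}\le(j-i+1)\max_s\gamma_s$ and

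$$\sum_{i\le j}(j-i+1)^{p-2}b_{ij}\le j^{(p-1)/2}\sum_{s=0}^\infty\Big(1+\frac s{\sqrt j}\Big)^{-3}\le Cj^{p/2},$$

and sum over $j$.

For the second assertion, fix $j$. By the last display, the terms with $i\ge j/2$ contribute at most $Cj^{-2}\sum_ib_{ij}\le C/j$. For $i<j/2$ we have $b_{ij}\le8/j$, so these terms contribute at most $C(1+\log j)/j^2\le C/j$. Summing over $j\le\ell$ gives $\Gamma\le C\log(2\ell)$. □
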